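# The storage cost of renewable quantile regression for heterogeneous streaming data sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewable estimator replaces past data batches by a summary and aims to match the estimator computed from the pooled data. For quantile regression, we determine how large this summary must be when the batches have different distributions. We assume independent observations, a fixed dimension $p\ge2$, bounded covariates, conditional densities with $s\ge1$ bounded derivatives, and a nondegenerate pooled target in a known bounded set. Suppose that a known number $N$ of observations arrives in $b=N^{\theta+o(1)}\ge2$ batches of equal size, and that computation is unrestricted. Then the least number of bits that guarantees first-order equivalence with the pooled estimator is $N^{\kappa+o(1)}$, where
$$\kappa=\max\Big\{\frac{p}{p+2s+1},\ (p-1)\min\Big(\theta,\frac1{2s+2},\frac{p}{p^2+1}\Big)\Big\}.$$
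Below this exponent even uniform root-$N$ consistency fails, on streams with one change point and a correct linear quantile model on each side of it. The number of batches can affect the exponent if and only if $(p-1)^2>2s+2$.

**Keywords:** Quantile regression; Streaming data; Heterogeneity; Online updating; Storage lower bound

## 1. Introduction

Many large data sets arrive as batches $D_1,\dots,D_b$ of sizes $n_1,\dots,n_b$, and each batch must be discarded once it has been read. Online updating methods keep a summary of the past. Their benchmark is the estimator computed from all $N=\sum_jn_j$ observations. Least squares meets this benchmark exactly by storing $\sum X_iX_i^\top$ and $\sum X_iY_i$, however much the batches differ. Schifano et al. [20] and Luo and Song [13] obtained asymptotic counterparts for estimating equations and generalized linear models.

Quantile regression (QR) [11] is based on the model
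$$q_\tau(Y\mid X=x)=x^\top\beta,\qquad x\in\mathbb R^p,\tag{1.1}$$
for the conditional $\tau$-quantile. The pooled estimator is
$$\hat\beta\in\arg\min_\beta\sum_{i=1}^N\rho_\tau(Y_i-X_i^\top\beta),\qquad \rho_\tau(v)=v\{\tau-I(v<0)\}.\tag{1.2}$$
Chen et al. [5] and Wang et al. [23] gave streaming versions under conditions on the updating schedule. Jiang and Yu [10] used the convolution smoothing of [8] to obtain the pooled limit law from $O(p^2)$ stored numbers, with no restriction on the number of batches. Later work treats single observations [21] and sparse high-dimensional models [24].

These results assume one coefficient vector for the whole stream. Early batches then show where the final estimate will lie, and a local approximation of their loss is enough. In applications, however, batches often represent different places or periods. In the air-quality example of [10], each batch is a monitoring site. Work on heterogeneous streams has concentrated on testing homogeneity and on removing or down-weighting abnormal batches [4, 6].

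When every batch is meant to count, (1.2) remains the natural benchmark, since it estimates the best linear quantile fit to the combined population [3]. We therefore ask how much must be stored for a renewable estimator $\tilde\beta$ to satisfy
$$\tilde\beta-\hat\beta=o_p(N^{-1/2})\tag{1.3}$$
when the batches may differ. Under conditions C1–C3 below, with $p\ge2$ fixed and $N$ known, we make three contributions.

1. We construct a renewable estimator that satisfies (1.3) with $N^{\kappa+\eta}$ bits, for any $\eta>0$. It does not need (1.1), a covariate density, or any relation between the laws of different batches.
2. For batches of equal size, we prove that no procedure with $N^{\kappa-\eta}$ bits is even uniformly root-$N$ consistent for the pooled target. When $(p-1)^2>2s+2$, dividing the same data into many batches raises the storage needed by a power of $N$.
3. We show that polynomial storage is already necessary for a change in the coefficients of order $N^{-\varrho}$, for any $0\le\varrho<1/(2s+2)$.

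The closest earlier results concern arbitrary data. Discrepancy methods approximate all half-space counts in $\mathbb R^p$ to $o(N^{1/2})$ with $N^{p/(p+1)+o(1)}$ stored points [1, 14], and $\kappa$ is always smaller than $p/(p+1)$. Li et al. [12] give tight bounds for sketching the values of an $\ell_1$ loss in fixed dimension. The first term of $\kappa$ corresponds to the metric entropy exponent for mixtures of ridge functions found by Siegel and Xu [22]. Our lower bound for that term is a one-way communication argument, of the kind used for nonparametric regression in [17].

The second term of $\kappa$ is the cost of separating signal from noise while the data pass. It is related to memory–sample lower bounds for detecting correlations [7], but it depends on the geometry of hyperplanes. Table 1 compares the results.

**Table 1.** Storage guarantees related to pooled quantile regression.

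| Reference | Data | Storage | Guarantee |
|---|---|---|---|
| [5], [10] | identically distributed | $O(p^2)$ numbers | pooled limit law |
| [24] | common sparse coefficients | $O(p^2)$ numbers | pooled rates |
| [1], [14] | arbitrary | $N^{p/(p+1)+o(1)}$ points | half-space counts |
| This paper | heterogeneous, C1–C3 | $N^{\kappa+o(1)}$ bits, optimal for equal batches | (1.3) |

Section 2 constructs the estimator. Section 3 gives the lower bounds, and Section 4 contains a discussion. All proofs are in the Appendix.

## 2. Renewable parameter estimation

### 2.1. Pooled quantile regression for heterogeneous batches

Fix $\tau\in(0,1)$, integers $p\ge2$ and $s\ge1$, and a constant $A$. All observations are independent, and those in $D_j$ have law $P_j$. We let $N\to\infty$ with $\ln b/\ln N\to\theta\in[0,1]$, and put
$$\alpha=\min\Big(\theta,\frac1{2s+2},\frac p{p^2+1}\Big),\qquad \kappa=\max\Big\{\frac p{p+2s+1},\,(p-1)\alpha\Big\}.\tag{2.1}$$
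The pooled score and its mean are
$$U(\beta)=\sum_{i=1}^NX_i\{I(Y_i\le X_i^\top\beta)-\tau\},\qquad \bar U(\beta)=\mathbb EU(\beta).$$
We use the following conditions.

**C1.** $X=(1,Z^\top)^\top$ with $Z\in[0,1]^{p-1}$.

**C2.** Under $P_j$, $Y$ has a conditional density $f_j(y|x)$ that is $s$ times continuously differentiable in $y$, with $|\partial_y^kf_j(y|x)|\le A$ for $0\le k\le s$.

**C3.** There is a $\beta_0\in[-1/2,1/2]^p$ with $\bar U(\beta_0)=0$, and the smallest eigenvalue of $\Omega=N^{-1}\sum_jn_j\mathbb E_{P_j}\{f_j(X^\top\beta_0|X)XX^\top\}$ is at least $1/A$.

**Remark 2.1.** The case $s=1$ corresponds to the smoothness assumed in [10]. No smoothness in $x$ is required, and the covariates may be discrete. Condition C3 concerns only the pooled population.

An *$m$-bit renewable procedure* computes states $V_j=F_j(V_{j-1},D_j)\in\{0,1\}^m$ from a fixed $V_0$, and outputs a function $\tilde\beta$ of $(V_{b-1},D_b)$. The maps may be randomized, and they may depend on $\tau,p,s,A$ and the batch sizes. The current batch and all computation on it are free. We count bits because a single exact real number could encode the whole sample.

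### 2.2. Smoothing at several bandwidths

Write $L=\ln N$, $\Theta=[-1,1]^p$, $\mathcal G=\Theta\cap N^{-1}\mathbb Z^p$ and $\|F\|_{\mathcal G}=\max_{\beta\in\mathcal G}\|F(\beta)\|$. The letter $C$ denotes a sufficiently large constant.

Let $B$ be the $s$-fold convolution of the uniform density on $[0,1]$. Choose $K_0\in C_c^\infty(\mathbb R)$ so that $K=B*K_0$ has integral one and vanishing moments of orders $1,\dots,s$. This is a triangular system for the moments of $K_0$. With $\widetilde K(v)=\int_{-\infty}^vK$, the smoothed score of [8, 10] is
$$U_t(\beta)=\sum_iX_i\{\widetilde K((X_i^\top\beta-Y_i)/t)-\tau\}.$$

Fix $\varepsilon\in(0,1/20)$. Let $t_0=N^{-1/(p+2s+1)}$, and let $h$ be the first of $t_0/2,t_0/4,\dots$ that is at most $N^{-1/(2s+2)-\varepsilon}$. Then
$$U_h=U_{t_0}+\sum_{t\in\{t_0/2,\dots,h\}}T_t,\qquad T_t(\beta)=\sum_iX_i\,g\Big(\frac{X_i^\top\beta-Y_i}t\Big),\tag{2.2}$$
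where $g(v)=\widetilde K(v)-\widetilde K(v/2)$.

The function $g$ is an $s$-th difference. Indeed, $B(\cdot/2)/2$ is the convolution of $B$ with a binomial law, so $g'=B*K_1$ for some $K_1\in C_c^\infty$. The moments of $g'$ of orders $0,\dots,s$ vanish, and hence so do those of $K_1$. Thus $K_1=G^{(s+1)}$ with $G\in C_c^\infty$, and
$$g(v)=(B*G^{(s)})(v)=\sum_{k=0}^s(-1)^k\binom skG(v-k).\tag{2.3}$$
Under an expectation this difference can be moved to the density, and C2 gives
$$|\nabla_t^sf(y|x)|\le At^s,\qquad \nabla^s_tf(y|x):=\sum_{k=0}^s(-1)^k\binom skf(y-kt|x).\tag{2.4}$$

Two finite representations will be used.

*Local moments.* Cover $[0,1]^{p-1}\times[-2p,2p]$ by a grid of cells of side $u=tN^{-\varepsilon}$. A *column* consists of the cells with the same projection on $z$. Let $\Phi_t(z,y)$ be a vector with one block for each cell. The block of the cell containing $(z,y)$ lists the monomials of degree less than $\lceil1/\varepsilon\rceil$ in $\{(z,y)-\text{centre}\}/u$. All other blocks are zero. By Taylor's theorem, for each coordinate $x_l$ and each $\beta\in\Theta$,
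$$x_lG((x^\top\beta-y)/t)=\langle w,\Phi_t(z,y)\rangle+O(1/N).\tag{2.5}$$
The vector $w=w(l,\beta)$ has bounded entries, of which $O(N^\varepsilon)$ are nonzero in each column.

*Nets.* Let $\mathcal C_t$ be the set of functions $\beta\mapsto\mathbb E_P\{Xg((X^\top\beta-Y)/t)\}$, where $P$ ranges over the laws satisfying C1–C2. Mixtures preserve these conditions, so $\mathcal C_t$ is convex. Let $\mathcal N_t(\delta)\subset\mathcal C_t$ be a smallest $\delta$-net for $\|\cdot\|_{\mathcal G}$.

### 2.3. Large sample properties

**Theorem 2.1.** *Let the batch sizes be arbitrary, with $\ln b/\ln N\to\theta$. For every $\eta>0$ there are $\varepsilon,c>0$ such that Algorithm 1 below stores at most $N^{\kappa+\eta}$ bits for large $N$ and has the following properties. Each holds with probability tending to one, uniformly over the streams concerned.*

*(i) Under C1–C2, $\|\widetilde U-U\|_{\mathcal G}\le N^{1/2-c}$.*

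*(ii) Under C1–C3, $\|\tilde\beta-\hat\beta\|\le N^{-1/2-c}$.*

Thus $\sqrt N(\tilde\beta-\beta_0)$ has the limit law of $\sqrt N(\hat\beta-\beta_0)$ whenever the latter exists.

The exponent has an informal explanation. The function $T_t$ describes about $t^{-p}$ slabs $\{|y-x^\top\beta|\lesssim t\}$. Its mean can be stored to the required accuracy in about $\min(t^{-p},Nt^{2s+1})$ bits, and maximizing over $t$ gives the first term of $\kappa$.

The mean must also be learned. A slab has sampling noise $(Nt)^{1/2}$, whereas an error near $N^{1/2}$ is tolerated. It therefore needs to be watched for only a fraction $t$ of the stream. This takes $t^{-(p-1)}$ counters or $Nt^{1+1/p}$ raw observations, and the two costs agree at $t=N^{-p/(p^2+1)}$. Scales below $1/b$ can be denoised within a batch, and scales below $N^{-1/(2s+2)}$ are negligible. These three scales give $\alpha$.

### 2.4. Algorithm

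We use four summaries. Real numbers are rounded to multiples of $N^{-3}$ before they are stored or added to a stored sum.

**S1 (moments).** Store $\sum_i\Phi_{t_0}(Z_i,Y_i^\circ)$, where $Y_i^\circ$ is $Y_i$ clipped to $[-2p,2p]$. Recover $U_{t_0}$ by Taylor expansion in each cell.

**S2 (packets).** Divide the observations falling in each column into consecutive packets of $\lceil t^{-(2s+1)}\rceil$ observations. The last packet may be incomplete. Associate with a packet the vector
$$\mathbf c=\sum_{i\in\text{packet}}\ \sum_{k=0}^s(-1)^k\binom sk\Phi_t(Z_i,Y_i+kt).$$
Store only $\lceil N^{2\varepsilon}\rceil$ running sums $\langle\xi,\mathbf c\rangle$. Each $\xi$ is a vector of four-wise independent signs, generated from its own stored seed of $O(L)$ bits, as in [2]. Estimate $\langle w,\mathbf c\rangle$ by the average of $\langle\xi,\mathbf c\rangle\langle\xi,w_{\rm col}\rangle$, where $w_{\rm col}$ is $w$ restricted to the column. Add these estimates over the packets.

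**S3 (merged batches).** Put $\delta=N^{-1/2-\varepsilon}$. Divide the contribution of $D_j$ to $T_t$ by $n_j$, and store the nearest element of $\mathcal N_t(\delta)$ with weight $n_j$. Whenever two stored elements represent equally many batches, replace them by the net element nearest to their weighted average, and add the weights. This is the merge-and-reduce scheme; see [1]. Estimate $T_t$ by the weighted sum of the stored elements.

**S4 (windows).** Put $t'=tN^\varepsilon$ and $W=\lceil Nt'\rceil$. Cut the stream into windows of $W$ observations, the last possibly shorter. Partition $\Theta$ into $2^{pl}$ dyadic cubes at level $l$, and put
$$v_l=2^{-pl},\qquad q_l=t'/v_l,\qquad\sigma_l=(Wt/q_l)^{1/2},\qquad 0\le l\le l^*,$$
where $l^*$ is the last level with $v_l\ge t'$.

In a window of length $W'$, mark each observation for level $l$ independently with probability $q_l$. Let $T^{(l)}$ be $q_l^{-1}$ times the contribution of the marked observations to $T_t$. For a cube $Q$ of level $l$, let $e_Q$ be the element of $W'\mathcal N_t(\sigma_l/W)$ nearest to $T^{(l)}$ in the maximum norm on $Q\cap\mathcal G$.

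Only one chain of cubes is used. Before the window starts, draw a uniform point of $\Theta$, and let $Q_0\supset\dots\supset Q_{l^*}$ be the cubes containing it. Keep the observations marked for level $l$ whose absolute residual at the centre of $Q_l$ is at most $C2^{-l}$, up to a cap of $CNt'^{1+1/p}$ observations. Unless the cap is reached, these determine $e_{Q_l}$. At the end of the window, save the cubes and the net indices and release the observations. Estimate the contribution of the window by
$$e_{Q_0}(\beta)+\sum_{l=1}^{l^*}\frac{I(\beta\in Q_l)}{v_l}\{e_{Q_l}(\beta)-e_{Q_{l-1}}(\beta)\}.\tag{2.6}$$
This is a randomized telescoping sum in the spirit of [19].

> **Algorithm 1.** Renewable QR for heterogeneous streaming data sets.
>
> 1. **Input:** $\tau,s,A,\varepsilon$ and the batch sizes.
> 2. Assign S1 to $U_{t_0}$, and S2 to each $T_t$ with $t\ge N^{-\alpha-2\varepsilon}$. Assign S3 to the remaining $T_t$ if $\alpha=\theta$, and S4 otherwise.
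> 3. **For** $j=1,\dots,b$: read $D_j$, update the summaries, and release $D_j$. For S2 and S4, run $\lceil CL\rceil$ copies with independent signs or chains.
> 4. Take coordinatewise medians over the copies, and add the estimated terms of (2.2) to obtain $\widetilde U$.
> 5. **Output:** $\tilde\beta\in\arg\min_{\beta\in\mathcal G}\|\widetilde U(\beta)\|$.

## 3. Storage lower bounds

### 3.1. Streams with one change

A *one-change stream* has $b\ge2$ batches of size $n=N/b$, with $Z$ uniform on $[0,1]^{p-1}$ throughout. The first $\lfloor b/2\rfloor$ batches share one law, and the others share another. Each of the two laws satisfies (1.1) exactly, with its own coefficient vector and a smooth, strictly positive conditional density.

**Theorem 3.1.** *Suppose that $A\ge A_0(p,s,\tau)$, that the $b\ge2$ batches have equal size, and that $\ln b/\ln N\to\theta$. For every $\eta>0$ there is a $c>0$ such that the following holds for large $N$. For every renewable procedure with at most $N^{\kappa-\eta}$ bits, some one-change stream satisfying C1–C3 has*
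$$P\Big\{\min\big(\|\tilde\beta-\hat\beta\|,\|\tilde\beta-\beta_0\|\big)\ge N^{-1/2+c}\Big\}\ge\frac14.\tag{3.1}$$

Theorems 2.1 and 3.1 show that $\kappa$ is the exact storage exponent. They also show that one change point is as costly as arbitrary heterogeneity. The next theorem concerns small changes.

**Theorem 3.2.** *Let $0\le\varrho<1/(2s+2)$. Theorem 3.1 also holds for one-change streams whose two coefficient vectors are within $5N^{-\varrho}$ of each other, with $\kappa$ replaced by*
$$\kappa_\varrho=\frac{p\{1-(2s+2)\varrho\}}{p+2s+1}.$$

For $s=1$, no summary of polylogarithmic size can therefore handle all changes of order $N^{-\varrho}$ with $\varrho<1/4$. This does not conflict with [10], where the observations are identically distributed.

### 3.2. The role of the number of batches

Comparing the two terms in (2.1) shows that $\kappa$ depends on $\theta$ if and only if $(p-1)^2>2s+2$. In that case $\kappa$ is constant up to $\theta=p/\{(p-1)(p+2s+1)\}$. It then increases linearly until $\theta=\min\{1/(2s+2),\,p/(p^2+1)\}$, and is constant afterwards. Table 2 lists some values.

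**Table 2.** The exponent $\kappa$ for two batches ($\theta=0$) and for batches of bounded size ($\theta=1$).

| | $p=2$ | $p=3$ | $p=4$ | $p=8$ | $p=11$ |
|---|---|---|---|---|---|
| $s=1,\ \theta=0$ | 0.400 | 0.500 | 0.571 | 0.727 | 0.786 |
| $s=1,\ \theta=1$ | 0.400 | 0.500 | 0.706 | 0.862 | 0.902 |
| $s=4,\ \theta=0$ | 0.182 | 0.250 | 0.308 | 0.471 | 0.550 |
| $s=4,\ \theta=1$ | 0.182 | 0.250 | 0.308 | 0.700 | 0.902 |

## 4. Discussion

On identically distributed streams, renewable QR needs a fixed number of summary statistics and no restriction on the number of batches. Heterogeneity removes the first property for every $p\ge2$ and every finite smoothness $s$. When $(p-1)^2>2s+2$, the number of batches also has a storage cost. Least squares is affected in neither way.

The results determine the exponent but not the factor $N^{o(1)}$. They are worst-case statements for fixed $p$, with $N$, $s$ and $A$ known. Summaries S3 and S4 search over nets, so we make no claim about running time and report no numerical study. We also do not claim that $\kappa_\varrho$ is optimal for $\varrho>0$.

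## Appendix A. Proof of main results

Throughout, $N$ is large, and $\lesssim$ hides constants that depend only on the fixed parameters. "With high probability" means with probability tending to one uniformly over the streams concerned. Since $\ln|\mathcal G|\lesssim L$, a union bound over $\mathcal G$ in Bernstein's inequality costs at most a factor $L$.

### A.1. The upper bound

**Lemma 1.** *Under C1–C3, the following hold with high probability. We have $\|\hat\beta-\beta_0\|\lesssim LN^{-1/2}$, and some $\beta\in\mathcal G$ has $\|U(\beta)\|\lesssim L$. Every $\beta\in\Theta$ with $\|U(\beta)\|\le N^{1/2}$ satisfies*
$$\|\beta-\hat\beta\|\lesssim N^{-1}\|U(\beta)\|+L^2N^{-3/4}.$$

**Proof.** With high probability, $\|U(\beta_0)\|\le LN^{1/2}$ and
$$\|(U-\bar U)(\beta)-(U-\bar U)(\beta')\|\lesssim L\{(N\|\beta-\beta'\|)^{1/2}+1\},\qquad\beta,\beta'\in\Theta.\tag{A.1}$$
For grid points this is Bernstein's inequality. It extends to $\Theta$ because, with high probability, every grid point has only $O(L)$ residuals of absolute value at most $p/N$.

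The Jacobian of $\bar U/N$ is positive semidefinite and Lipschitz, and it equals $\Omega$ at $\beta_0$. Hence $(\beta-\beta_0)^\top\bar U(\beta)\gtrsim N\|\beta-\beta_0\|^2$ on $\Theta$. If $\|U(\beta)\|\le N^{1/2}$, then (A.1) gives $\|\beta-\beta_0\|\lesssim LN^{-1/2}$. A second use of (A.1) gives
$$U(\beta)=U(\beta_0)+N\Omega(\beta-\beta_0)+O(L^2N^{1/4}).\tag{A.2}$$

Also $(\beta-\beta_0)^\top U(\beta)>0$ on the boundary of $\Theta$. Since $U$ is a subgradient of the loss (1.2), we have $\hat\beta\in\Theta$. Almost surely at most $p$ residuals vanish at $\hat\beta$, so $\|U(\hat\beta)\|\lesssim1$. By (A.1), the nearest grid point has $\|U\|\lesssim L$. The last claim follows by subtracting (A.2) at $\hat\beta$ from (A.2) at $\beta$. ∎

**Lemma 2.** *For $h\le t\le t_0$ and $\delta\ge1/N$, we have $\ln|\mathcal N_t(\delta)|\lesssim L^2(1+t^{2s+1}/\delta^2)$.*

**Proof.** We use Maurey's sampling argument [16]. Let $Y'$ be uniform on $[-2p,2p]$ and independent of $X$. By (2.3), an element of $\mathcal C_t$ is the expectation of
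$$4p\,\nabla_t^sf(Y'|X)\,X\,G((X^\top\beta-Y')/t).$$
By (2.4), this variable is $O(t^s)$, its mean is $O(t^{s+1})$, and its second moment is $O(t^{2s+1})$. We may assume $\delta\lesssim t^{s+1}$, since otherwise one point is a net.

Bernstein's inequality then shows that some average of $\lceil CLt^{2s+1}/\delta^2\rceil$ realizations is within $\delta/4$ of the mean on $\mathcal G$. Each realization is specified by $p+1$ bounded numbers. Rounding them to $O(L)$ bits gives a $\delta/2$-cover of the stated size. Choose one point of $\mathcal C_t$ from each ball of this cover that meets $\mathcal C_t$. ∎

**Proof of Theorem 2.1.** The moment conditions on $K$ and C2 give $\|\mathbb E(U_h-U)\|_{\mathcal G}\lesssim Nh^{s+1}$. Each summand of $U_h-U$ is bounded and is nonzero with probability $O(h)$. Hence, with high probability,
$$\|U_h-U\|_{\mathcal G}\lesssim Nh^{s+1}+L(Nh)^{1/2}\lesssim LN^{(1-\varepsilon)/2}.$$

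We show that each term of (2.2) is estimated with error $O(L^2N^{(1-\varepsilon)/2})$. Every bandwidth satisfies $t\ge N^{-1/4-\varepsilon}/2$, so $Nt^3\ge1$. Rounding changes the sums below by $O(1)$ and is ignored. Suppose that, given the data and the marks, one copy of an estimator has bias and standard deviation at most $\Delta$ at every $\beta\in\mathcal G$. By Chebyshev's and Hoeffding's inequalities, the median of $\lceil CL\rceil$ copies then has error $O(\Delta)$ on all of $\mathcal G$ with high probability.

*Summary S1.* Clipping does not change $U_{t_0}$ on $\Theta$. The Taylor error is $O(1/N)$ per observation. The storage is $O(Lt_0^{-p}N^{p\varepsilon})$ bits, and $t_0^{-p}=Nt_0^{2s+1}\le N^\kappa$.

*Summary S2.* By (2.3) and (2.5), the sum of $\langle w,\mathbf c\rangle$ over the packets is within $O(1)$ of the corresponding coordinate of $T_t(\beta)$.

Condition on the covariates, which determine the packets. The contributions of different observations to $\mathbf c$ are independent and have bounded norm. The mean of one contribution is $\int\Phi_t(Z_i,y)\nabla_t^sf(y|X_i)\,dy$. It has $O(1/u)$ nonzero entries, each $O(ut^s)$, so its squared norm is $O(t^{2s+1})$. A packet of $k$ observations therefore has
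$$\mathbb E\|\mathbf c\|^2\lesssim k+k^2t^{2s+1}\lesssim k.$$
By Markov's inequality, $\sum\|\mathbf c\|^2\le NL^2$ at all scales with high probability.

Given the data, $\langle\xi,\mathbf c\rangle\langle\xi,w_{\rm col}\rangle$ has mean $\langle w,\mathbf c\rangle$ and variance at most $2\|\mathbf c\|^2\|w_{\rm col}\|^2\lesssim N^\varepsilon\|\mathbf c\|^2$. After averaging, the total variance is $O(L^2N^{1-\varepsilon})$. The number of packets is
$$O\big(u^{-(p-1)}+Nt^{2s+1}\big)=O\big(N^{\kappa+3(p-1)\varepsilon}\big),$$
and each uses $O(LN^{2\varepsilon})$ bits per copy.

If $\alpha=1/(2s+2)$, there are no further scales. Otherwise, one of the next two cases applies to the scales $t<N^{-\alpha-2\varepsilon}$.

*Summary S3, with $\alpha=\theta$.* With high probability, the contribution of each $D_j$ to $T_t$ is within $O(L\{(n_jt)^{1/2}+1\})$ of its mean, which lies in $n_j\mathcal C_t$. Replacing it by a net element causes at most this error plus $n_j\delta$.

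By convexity, the weighted average of two net elements lies in $\mathcal C_t$. A merge therefore adds an error of at most $\delta$ times the merged weight. Each batch takes part in at most $\log_2b$ merges. Since $b\le N^{\theta+\varepsilon}\le N^{1/4+\varepsilon}$, the total error is
$$O\big(L\{(bNt)^{1/2}+b+N\delta\}\big)=O\big(LN^{(1-\varepsilon)/2}\big).$$
Only $O(L)$ elements are stored at a time. By Lemma 2, each takes $O(L^2N^{\kappa+2\varepsilon})$ bits.

*Summary S4, with $\alpha=p/(p^2+1)$.* The mean $\bar T$ of the contribution of a window lies in $W'\mathcal C_t$. Since $Wtq_l\ge Nt^3\ge1$, Bernstein's inequality gives $\|T^{(l)}-\bar T\|_{\mathcal G}\lesssim L\sigma_l$ for all windows and levels, with high probability. The contribution itself is likewise within $O(L\sigma_{l^*})$ of $\bar T$. It follows that $\|e_Q-\bar T\|\lesssim L\sigma_l$ on $Q\cap\mathcal G$, for every cube $Q$ of level $l$.

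Condition on the data and the marks. The mean of (2.6) telescopes to $e_Q(\beta)$, where $Q$ is the cube of level $l^*$ containing $\beta$. There are $O(1/t')$ windows, and $q_{l^*}\ge2^{-p}$. The total bias is therefore
$$O\big(L(Wt)^{1/2}/t'\big)=O\big(LN^{(1-\varepsilon)/2}\big).$$
The $l$-th summand of (2.6) has second moment $O(L^2\sigma_l^2/v_l)=O(L^2WN^{-\varepsilon})$. There are $O(L)$ levels, and different windows use independent chains. The total variance is thus $O(L^4N^{1-\varepsilon})$.

The expected number of observations kept at level $l$ is $O(Wq_l2^{-l})=O(Nt'^{1+1/p})$. By Chernoff's inequality, no cap is reached with high probability. By Lemma 2, the saved indices of all windows take $O(L^3(Nt^{2s}+1/t))=O(L^3Nt^2)$ bits per copy. Finally,
$$Nt^2\le Nt'^{1+1/p}\le N^{1-\alpha(p+1)/p}=N^{(p-1)\alpha}.$$

*Conclusion.* Summing over the $O(L)$ scales gives storage at most $N^{\kappa+3p\varepsilon}$ and $\|\widetilde U-U\|_{\mathcal G}\lesssim L^3N^{(1-\varepsilon)/2}$. Take $\varepsilon\le\eta/(3p)$ and $c=\varepsilon/3$. This proves (i). By Lemma 1 and the definition of $\tilde\beta$, we also have $\|U(\tilde\beta)\|\lesssim L^3N^{(1-\varepsilon)/2}$. The last claim of Lemma 1 then gives (ii). ∎

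### A.2. The family of streams

The notation of Sections 2.2 and 2.4, other than $L$, $C$ and $\Theta$, is not needed below, and some letters are reused.

Choose a smooth positive density $f_0$ with bounded derivatives whose distribution function equals $\tau+c_0y$ for $|y|\le p+3$, where $c_0>0$ is small. Choose a nonzero $\chi\in C_c^\infty((0,1)^{p-1})$ with $0\le\chi\le1$. Choose $H\in C_c^\infty(-1,1)$ with $H(0)>0$, $|H'|\le1$ and $\int v^kH(v)\,dv=0$ for $0\le k<p$.

Let $0<r\le1$, $t/r\to0$ and $0<a\le1$. Let $\ell\ge4$ be a constant, to be fixed in Lemma 4. Denote by $\beta_1,\dots,\beta_M$ the points of $\ell t\mathbb Z^p$ in $[-r/(2p),r/(2p)]^p$, so that $M\asymp(r/t)^p$. Define
$$\varphi_j(z,y)=\chi(z)H'\big((y-x^\top\beta_j)/t\big).$$
These functions vanish for $|y|>r$ and integrate to zero in $y$.

Put $\varpi=\lfloor b/2\rfloor/b\in[1/3,1/2]$ and $\gamma^{(1)}=(2r,0,\dots,0)^\top$. For $\omega\in\{-1,0,1\}^M$ and $J\le M$, the stream $(\omega,J)$ has uniform $Z$ and two parts.

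- In the first $\lfloor b/2\rfloor$ batches, the conditional density is $f_0(y-2r)\{1+a\sum_j\omega_j\varphi_j(z,y)\}$.
- In the other batches it is $f_0(y-x^\top\gamma^{(2)})$, where $\varpi\gamma^{(1)}+(1-\varpi)\gamma^{(2)}=\beta_J$.

The first part depends only on $\omega$, and the second only on $J$. Call $\omega$ *admissible* if $|\partial_y^k\,a\sum_j\omega_j\varphi_j|\le L^{-1/4}$ everywhere for $0\le k\le s$. The two laws then satisfy (1.1) with coefficients $\gamma^{(1)}$ and $\gamma^{(2)}$, and $\|\gamma^{(1)}-\gamma^{(2)}\|\le5r$. Write $\mathbb E_0$ for expectation under the first law with $\omega=0$, and put $\Sigma=\mathbb E(XX^\top)$.

We use the following theorem of Oberlin and Stein [15]. For $p\ge2$, let $\mathcal RF(e,v)$ be the integral of $F$ over the hyperplane $\{\beta:e^\top\beta=v\}$. Then
$$\|\mathcal RF\|_{L^{p+1}(S^{p-1}\times\mathbb R)}\le C_p\|F\|_{L^{(p+1)/p}(\mathbb R^p)}.\tag{A.3}$$

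**Lemma 3.** *With constants independent of $\ell$:*

*(i) $\sum_{j\ne k}\|\mathbb E\{X\chi(Z)H(X^\top(\beta_k-\beta_j)/t)\}\|\lesssim1/\ell$ for each $k$;*

*(ii) $\mathbb E_0\varphi_j=0$, and $\mathbb E_0(\sum_jw_j\varphi_j)^2\lesssim t\sum_jw_j^2$ for all real $w_j$;*

*(iii) $\mathbb E_0(\sum_{j\in E}|\varphi_j|)^{p+1}\lesssim t|E|^p$ for all $E\subset\{1,\dots,M\}$.*

**Proof.** Let $\zeta$ be a fixed function in $C_c^\infty((0,1)^{p-1})$. Let $H_1$ be a fixed bounded function supported in $[-2,2]$ whose moments of order less than $p$ vanish. We claim that, for $\delta=(\delta_1,\delta')$ with $\|\delta\|\ge4t$,
$$\Big|\int\zeta(z)H_1\big((\delta_1+z^\top\delta')/t\big)\,dz\Big|\lesssim(t/\|\delta\|)^{p+1}.\tag{A.4}$$

The integrand vanishes unless $\|\delta'\|\gtrsim\|\delta\|$. Integrating $\zeta$ over the hyperplanes orthogonal to $\delta'$ gives a function of one variable with a bounded $p$-th derivative. The remaining integral is over an interval of length $O(t/\|\delta\|)$. Subtracting a Taylor polynomial of degree $p-1$ proves (A.4).

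The right side of (A.4) sums to $O(1/\ell)$ over $\ell t\mathbb Z^p\setminus\{0\}$, which proves (i). For (ii), the mean vanishes because $f_0(y-2r)=c_0$ on the support of $\varphi_j$. Moreover,
$$\mathbb E_0\varphi_j\varphi_k=c_0t\int\chi^2(z)H_1\big(x^\top(\beta_j-\beta_k)/t\big)\,dz,\qquad H_1(v)=\int H'(w)H'(w+v)\,dw.$$
By (A.4), the absolute row sums of this Gram matrix are $O(t)$.

For (iii), let $F$ be the indicator of the union of the disjoint open balls of radius $2t$ about $\beta_j$, $j\in E$. If $\varphi_j(z,y)\ne0$, the hyperplane $\{\beta:x^\top\beta=y\}$ passes within $t$ of $\beta_j$. Hence
$$\sum_{j\in E}|\varphi_j(z,y)|\lesssim t^{-(p-1)}\,\mathcal RF(x/\|x\|,\,y/\|x\|).$$
The pair $(X/\|X\|,Y/\|X\|)$ has a bounded density on $S^{p-1}\times\mathbb R$. By (A.3), the moment in (iii) is $O(t^{-(p^2-1)}(|E|t^p)^p)=O(t|E|^p)$. ∎

**Lemma 4.** *Let $d=\varpi atH(0)\Sigma^{-1}\mathbb E\{X\chi(Z)\}$, so that $\|d\|\asymp at$. For sufficiently large constants $\ell$ and $A_0$, every stream $(\omega,J)$ with admissible $\omega$ satisfies C1–C3 and*
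$$\|\beta_0-(\beta_J-\omega_Jd)\|\le\|d\|/8.$$
*Consequently, $J$ and any estimate within $\|d\|/4$ of $\beta_0$ determine $\omega_J$.*

**Proof.** Conditions C1 and C2 are immediate. For $\beta\in\Theta$, both unperturbed distribution functions are evaluated in their linear range. Therefore
$$\frac{\bar U(\beta)}N=c_0\Sigma(\beta-\beta_J)+c_0\varpi at\sum_j\omega_j\mathbb E\{X\chi(Z)H(X^\top(\beta-\beta_j)/t)\}.$$
By admissibility, the Jacobian of this map is $c_0\Sigma+O(L^{-1/4})$ on $\Theta$. By Lemma 3(i), its value at $\beta_J$ is $c_0\Sigma\omega_Jd+O(at/\ell)$.

The map is the gradient of a strongly convex function on $\Theta$, so it has a zero $\beta_0$ within $O(at)$ of $\beta_J\in[-1/4,1/4]^p$. This gives C3. The mean value formula gives $\beta_0=\beta_J-\omega_Jd+O(at/\ell)+o(at)$. ∎

In both proofs below, $at\ge N^{-1/2+c'}$ for some $c'>0$. By Lemma 1, it therefore suffices to find an admissible stream on which $\|\tilde\beta-\beta_0\|>\|d\|/4$ with probability at least $1/3-o(1)$. We may fix the random choices of the procedure, because the averaged bounds below hold uniformly in them. Let $V$ be the state at the end of the first part.

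### A.3. The cost of storing the mean

**Proof of Theorem 3.2.** We may assume $\eta<\kappa_\varrho$. Put $r=N^{-\varrho}$, and define $t$ and $a$ by
$$(r/t)^p=N^{\kappa_\varrho-\eta/2},\qquad a=L^{-1}t^s(t/r)^{(p-1)/2}.$$
Then $m=o(M)$ and
$$at=L^{-1}r^{s+1}(t/r)^{(p+2s+1)/2}\ge N^{-1/2+\eta/4}.$$

Let $\omega_1,\dots,\omega_M$ be independent random signs, and let $J$ be uniform and independent of them. At any point $(z,y)$, only $O((r/t)^{p-1})$ of the $\varphi_j$ are nonzero, because the slopes of such a $\beta_j$ determine its intercept. Hoeffding's inequality on a polynomially fine grid gives, with probability tending to one,
$$\sup\Big|\partial_y^k\,a\sum_j\omega_j\varphi_j\Big|\lesssim at^{-k}(r/t)^{(p-1)/2}L^{1/2}\le L^{-1/2},\qquad0\le k\le s.$$
Thus $\omega$ is admissible with probability $1-o(1)$. When it is not, generate the first part from the unperturbed law.

The signs are independent, so the mutual informations satisfy $\sum_jI(\omega_j;V)\le I(\omega;V)\le m$ bits. Given $J$, the second part is independent of $(\omega,V)$. By Pinsker's inequality, any guess of $\omega_J$ from $V$, $J$ and the second part is correct with probability at most $1/2+O((m/M)^{1/2})$. By Lemma 4, some admissible stream has $\|\tilde\beta-\beta_0\|>\|d\|/4$ with probability at least $1/2-o(1)$. ∎

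### A.4. The cost of learning the mean

The next lemma controls all sets of indices at once. Its sampling argument is related to the proof of the restricted isometry property in [9].

**Lemma 5.** *Let $\psi_{ij}\in[-1,1]$, for $i\le N$ and $j\le M\le N$, be adapted to a filtration indexed by $i$. Write $P_{i-1}$ for conditional probability given the past. Put $\Psi_i(E)=\sum_{j\in E}\psi_{ij}$ and $\mu_i(E)=\sum_{j\in E}|\psi_{ij}|$. With probability at least $1-N^{-10}$,*
$$\#\{i\in I:|\Psi_i(E)|\ge4\lambda,\ \mu_i(E)\le\Delta\}\le4\sum_{i\in I}P_{i-1}\{|\Psi_i(E)|\ge\lambda\}+\frac{CL^2|E|\Delta}{\lambda^2}$$
*for all intervals $I$, all sets $E$, and all powers of two $N^{-2}\le\lambda\le\Delta\le N^2$.*

**Proof.** Write $\nu=|E|$. We may assume $\lambda\le\nu$, since otherwise the left side is zero. Let $k=\lceil CL\nu\Delta/\lambda^2\rceil$. For a tuple $\mathbf j\in\{1,\dots,M\}^k$, let $\Gamma_i(\mathbf j)$ be the indicator that
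$$\Big|\frac\nu k\sum_{l=1}^k\psi_{ij_l}\Big|\ge2\lambda\qquad\text{and}\qquad\frac\nu k\sum_{l=1}^k|\psi_{ij_l}|\le2\Delta.$$
The products of $\exp(\Gamma_i-2\mathbb E_{i-1}\Gamma_i)$ form a supermartingale. Hence
$$\sum_{i\in I}\Gamma_i(\mathbf j)\le2\sum_{i\in I}\mathbb E_{i-1}\Gamma_i(\mathbf j)+15kL\tag{A.5}$$
fails with probability at most $N^{-15k}$. There are at most $N^4$ choices of $(I,\nu,\lambda,\Delta)$, and at most $N^k$ tuples for each. All the inequalities (A.5) therefore hold with probability at least $1-N^{-10}$.

Now draw $\mathbf j$ uniformly from $E^k$, with the array fixed. If $\mu_i(E)\le4\Delta$, then $\nu\psi_{ij_l}$ is bounded by $\nu$ and has second moment at most $4\nu\Delta$. By Bernstein's inequality, the two averages are within $\lambda$ of $\Psi_i(E)$ and $\mu_i(E)$, except with probability $1/N$. If $\mu_i(E)>4\Delta$, Chernoff's inequality shows that the second average exceeds $2\Delta$, except with probability $1/N$. Thus
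$$\tfrac12I\{|\Psi_i(E)|\ge4\lambda,\ \mu_i(E)\le\Delta\}\le\mathbb E_{\mathbf j}\Gamma_i(\mathbf j)\le I\{|\Psi_i(E)|\ge\lambda\}+1/N.$$
Averaging (A.5) over $\mathbf j$ proves the lemma. ∎

From now on $r=1$. Write $\mathbb E_j$ for expectation when the first part has $\omega_j=1$ and all other entries of $\omega$ are zero.

**Lemma 6.** *Suppose that $M\le N$, $N^{c_1}\le m\le N$, $N^{-1/2}\le a\le N^{-c_1}$ and $na^2t\le N^{-c_1}$, for a constant $c_1>0$. For every deterministic $m$-bit procedure and all functions $\phi_j$ with values in $[0,1]$,*
$$\sum_{j=1}^M\{\mathbb E_j\phi_j(V)-2\mathbb E_0\phi_j(V)\}\le L^CNa^2t\{m+(ma^2)^p\}+1.$$

**Proof.** All expectations below are under $\omega=0$. Let $O_1,\dots,O_{N_1}$ be the observations of the first part. Let $S_i$ consist of the state after the last completed batch and the observations read since then, up to time $i$. Then $S_i$ is a function of $(S_{i-1},O_i)$. It takes at most $2^m$ values at the end of a batch, and $S_{N_1}=V$. By independence, every function $\xi$ of $O_1,\dots,O_k$ satisfies
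$$\mathbb E(\xi|S_i)=\mathbb E\{\mathbb E(\xi|S_k)|S_i\},\qquad k\le i.\tag{A.6}$$

*Step 1: truncated likelihood ratios.* Fix $j$. The likelihood ratio of $S_i$ under alternative $j$ satisfies $\Lambda_i=\mathbb E[\Lambda_{i-1}\{1+a\varphi_j(O_i)\}|S_i]$. In the spirit of the truncated computation paths of Raz [18], we cap it at 2. Put $\bar\Lambda_0=1$ and
$$\tilde\Lambda_i=\mathbb E[\bar\Lambda_{i-1}\{1+a\varphi_j(O_i)\}|S_i],\qquad\bar\Lambda_i=\min(\tilde\Lambda_i,2),\qquad K_i=\sum_{k\le i}(\tilde\Lambda_k-\bar\Lambda_k).$$
By induction, $0\le\bar\Lambda_i\le\Lambda_i$ and $\mathbb E\bar\Lambda_i=1-\mathbb EK_i$. Hence
$$\mathbb E_j\phi_j(V)\le2\mathbb E_0\phi_j(V)+\mathbb EK_{N_1}.\tag{A.7}$$
Put $\psi_{ij}=\bar\Lambda_{i-1}\varphi_j(O_i)/2\in[-1,1]$ and $D_{I,j}=2a\sum_{i\in I}\psi_{ij}$. Induction with (A.6) gives
$$\tilde\Lambda_i=\mathbb E(1+D_{(0,i],j}-K_{i-1}\,|\,S_i).\tag{A.8}$$

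*Step 2: reduction to dyadic intervals.* Call an interval *dyadic* if it consists of the batches numbered $k2^l+1,\dots,(k+1)2^l$ of the first part, for some $k,l\ge0$. For a dyadic $I$ with last element $e(I)$, put $\bar D_{I,j}=\mathbb E(D_{I,j}|S_{e(I)})$.

The interval $(0,i]$ is a disjoint union of dyadic intervals and a possibly empty initial segment $R_i$ of a batch. There are at most $2L$ pieces in all. Put $\zeta=1/(2L)$ and
$$B_i=\sum_{I\text{ dyadic},\ e(I)\le i}(\bar D_{I,j}-\zeta)_++\sum_{k\le i}(D_{R_k,j}-\zeta)_+.$$
By (A.6) and (A.8), $\tilde\Lambda_i\le2+\xi_i$, where $\xi_i=\mathbb E(B_i-K_{i-1}|S_i)$. Thus $0\le K_i-K_{i-1}\le(\xi_i)_+$.

Let $\pi_i=\mathbb E[\{\mathbb E(B_i-K_i|S_i)\}_+]$. The increment $K_i-K_{i-1}$ is a function of $S_i$, so
$$\pi_i=\mathbb E(\xi_i)_+-\mathbb E(K_i-K_{i-1}).$$
By (A.6) and Jensen's inequality, $\mathbb E(\xi_i)_+\le\pi_{i-1}+\mathbb E(B_i-B_{i-1})$. Summing over $i$, with $\pi_0=0$ and $\pi_{N_1}\ge0$, gives
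$$\mathbb EK_{N_1}\le\mathbb EB_{N_1}.\tag{A.9}$$

Each $D_{R_k,j}$ is a martingale sum with increments $O(N^{-c_1})$ and total conditional variance $O(na^2t)=O(N^{-c_1})$. By Bernstein's inequality for martingales, it exceeds $\zeta$ with probability at most $\exp(-N^{c_1/2})$. These terms contribute $o(1)$ to (A.9), even after summing over $j$.

*Step 3: one dyadic interval.* Fix a dyadic $I$, and let $E^*=\{j:\bar D_{I,j}>\zeta\}$. This set is a function of $S_{e(I)}$, so it has at most $2^m$ possible values. Consider one nonempty value $E$. Put $\nu=|E|$, and use the notation $\Psi_i,\mu_i$ of Lemma 5. By Lemma 3,
$$\mathbb E_{i-1}\Psi_i=0,\qquad\mathbb E_{i-1}\Psi_i^2\lesssim t\nu,\qquad\mathbb E_{i-1}\mu_i^{p+1}\lesssim t\nu^p,\tag{A.10}$$
where $\mathbb E_{i-1}$ conditions on $O_1,\dots,O_{i-1}$. Put $\gamma=L^{-5}$. Let $\vartheta$ and $\lambda_0$ be the smallest powers of two that are at least $\gamma/a$ and $\gamma\nu/(am)$, respectively. Then $1\le\vartheta\le N$ and $\lambda_0\ge1/N$.

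First consider the small terms $\Psi_i'=\Psi_iI(|\Psi_i|<4\lambda_0)$. By (A.10), $|\mathbb E_{i-1}\Psi_i'|\lesssim t\nu/\lambda_0$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ then gives
$$\mathbb E_{i-1}\exp\{\Psi_i'/(4\lambda_0)\}\le\exp(Ct\nu/\lambda_0^2).$$
By Markov's inequality and a union bound, with probability at least $1-e^{-m}$ every possible value $E$ satisfies
$$\sum_{i\in I}\Psi_i'\lesssim|I|t\nu/\lambda_0+m\lambda_0.\tag{A.11}$$

For the large terms, work on the events of Lemma 5 for the arrays $\psi_{ij}$ and $|\psi_{ij}|$. Let $\lambda$ be a power of two in $[\lambda_0,\nu]$. Apply the lemma to the first array with $\Delta=\vartheta\lambda$. To count the indices with $\Delta'<\mu_i\le2\Delta'$, apply it to the second array with parameters $(\Delta'/4,2\Delta')$, and sum over the powers of two $\Delta'\in[\vartheta\lambda,\nu]$. With (A.10), this gives
$$\#\{i\in I:|\Psi_i|\ge4\lambda\}\lesssim\frac{|I|t\nu}{\lambda^2}+\frac{L^2\nu\vartheta}\lambda+\frac{|I|t\nu^p}{(\vartheta\lambda)^{p+1}}+\frac{L^2\nu}{\vartheta\lambda}.$$
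Multiply by $8\lambda$, sum over the $O(L)$ values of $\lambda$, and add (A.11). We obtain
$$\sum_{i\in I}\Psi_i\lesssim m\lambda_0+L^3\nu\vartheta+\frac{|I|t\nu}{\lambda_0}+\frac{|I|t\nu^p}{\vartheta^{p+1}\lambda_0^p}.$$
After multiplication by $2a$, the first two terms are $O(L^3\gamma\nu)=o(\zeta\nu)$. Substituting $\vartheta$ and $\lambda_0$ in the other two shows that, outside an event of probability $O(N^{-10})$,
$$\sum_{j\in E^*}D_{I,j}\le\frac\zeta2|E^*|+L^Ca^2t|I|\{m+(ma^2)^p\}.\tag{A.12}$$

The left side of (A.12) is always at most $2N^2$. Its expectation equals $\mathbb E\sum_{j\in E^*}\bar D_{I,j}$, which is at least $\zeta\mathbb E|E^*|$. We take expectations and absorb the first term on the right to get
$$\sum_j\mathbb E(\bar D_{I,j}-\zeta)_+\le\mathbb E\sum_{j\in E^*}\bar D_{I,j}\le2L^Ca^2t|I|\{m+(ma^2)^p\}+O(N^{-8}).$$
There are at most $2N$ dyadic intervals, and their lengths sum to $O(NL)$. Summing over them and using (A.7) and (A.9) proves the lemma. ∎

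**Proof of Theorem 3.1.** If $\kappa=p/(p+2s+1)$, apply Theorem 3.2 with $\varrho=0$. Otherwise $\kappa=(p-1)\alpha>0$. We may assume $\eta<\kappa/2$ and $m=\lfloor N^{\kappa-\eta}\rfloor$. Put
$$c'=\eta/(4p),\qquad t=N^{-\alpha+3c'},\qquad a=N^{-1/2+c'}/t.$$
Then $t\to0$, $at=N^{-1/2+c'}$ and $M\asymp N^{p\alpha-3\eta/4}$. Each of the three bounds on $\alpha$ is now used.

- Since $\alpha\le1/(2s+2)$, we have $at^{-s}\le N^{-c'}$. Hence $a\le N^{-c'}$, and every $\omega$ with at most one nonzero entry is admissible.
- Since $\alpha\le\theta$, we have $na^2t=N^{\alpha-\theta-c'+o(1)}\le N^{-c'/2}$.
- Since $\alpha\le p/(p^2+1)$, we have $M\le N$ and $(ma^2)^p\le N^{p\{(p+1)\alpha-1-\eta\}}\le N^{(p-1)\alpha-p\eta}\le m$.

Lemma 6 therefore applies. Because $Na^2t=N^{\alpha-c'}$, its right side is $O(L^CN^{p\alpha-\eta})=o(M)$.

Let $\phi_j(V)$ be the probability, given $V$, that the rule of Lemma 4 declares $\omega_J=1$ when the second part is generated with $J=j$. For some $j$,
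$$\mathbb E_j\phi_j(V)\le2\mathbb E_0\phi_j(V)+o(1).$$
Hence one of the two error probabilities $1-\mathbb E_j\phi_j(V)$ and $\mathbb E_0\phi_j(V)$ is at least $1/3-o(1)$. By Lemma 4, the corresponding stream has $\|\tilde\beta-\beta_0\|>\|d\|/4$ with at least this probability. This proves (3.1) with $c=c'/2$. ∎
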